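# The Price of Certified Unlearning by Vector Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning is fastest when a deletion only adds a precomputed vector to the model, as in the Hessian-free method of Qiao et al. (2025). However, existing guarantees concern particular choices of these vectors. They also cover only the released model, although the vectors left in storage still depend on the deleted data. In this paper, we determine the optimal excess risk of such schemes for smooth strongly convex losses, up to powers of $\ln(1/\delta)$, over all learners, vectors and noise distributions. With $n$ samples, $d$ parameters and a deleted fraction $\tau$, additivity costs $\min\{1,\,d\tau^2/\epsilon,\,(d\tau^4/\epsilon^2)^{1/3}\}$. If the remaining vectors must forget as well, it costs $\min\{1,\,d\tau^2/\epsilon^2,\,(d\tau^3/\epsilon^2)^{1/2}\}$. The deletion capacities are therefore $n/d^{1/4}$ and $n/d^{1/3}$, against $n/d^{1/2}$ for differential privacy. We also find the optimal rate under a Lipschitz Hessian and for updates of every fixed degree. The lower bounds use a fingerprint that several samples carry jointly.

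## 1 Introduction

Data protection laws allow people to have their contribution removed from a trained model. Retraining achieves this, but is too slow to repeat for each request. Certified unlearning (Guo et al., 2020; Sekhari et al., 2021) accepts a cheaper update, provided that its output is statistically indistinguishable from retraining.

Qiao et al. (2025) reduce the update to almost nothing. They store one vector per training sample, and serve a request by adding that vector to the model and erasing it. Their vectors come from linearizing the trajectory of stochastic gradient descent.

Two matters remain open. (i) Another learner with other vectors might do much better, and to our knowledge no lower bound measures what additivity itself costs. (ii) The vectors of the remaining users were computed from the deleted data. Qiao et al. note that the vectors pose a privacy risk and suggest leaving them with the users, but their certificate does not cover them. This leads to the following question:

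> ***(Q)*** *How accurate can a model be if it must be certifiably unlearned by vector addition, and what is the extra cost if the stored vectors must forget too?*

We answer both parts. Our contributions are listed below and in Table 1.

- **Optimal Rate for the Model.** We give matching bounds over all additive schemes, with and without a Lipschitz Hessian. We extend the latter rate to schemes that store a vector for every set of at most $r$ samples (Theorem 4).
- **Optimal Rate for the Stored Vectors.** The model and all remaining vectors can be certified together, without modifying those vectors. The capacity is then $n/d^{1/3}$, and this is optimal (Theorem 5).
- **Hessian-Free Algorithms.** Bagged leave-one-out vectors reach capacity $n/d^{1/4}$ without a Lipschitz Hessian. They need $\tilde O(n^2)$ gradient evaluations, $O(nd)$ storage and $O(d)$ time per deletion (Proposition 7).

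**Table 1: Summary of Results.** Here $\tau=m/n$ for $m$ deletions, and $H$ is the Hessian Lipschitz constant. We omit logarithms, the sampling error $1/n$ and the trivial cap of $1$. Capacity is measured at a small constant risk.

| Scheme | Excess risk | Capacity | Matching lower bound |
|---|---|---|---|
| Differential privacy, no update | $d\tau^2/\epsilon^2$ | $n(\epsilon^2/d)^{1/2}$ | Huang & Canonne (2023) |
| Newton step or jackknife, finite $H$ | $\tau^2+H^2d\tau^4/\epsilon^2$ | $n(\epsilon^2/d)^{1/4}$ | Theorem 4, among additive schemes where this rate beats the next |
| **Additive, model certified** | $\min\{d\tau^2/\epsilon,(d\tau^4/\epsilon^2)^{1/3}\}$ | $n(\epsilon^2/d)^{1/4}$ | Theorem 4 |
| **Additive, vectors certified too** | $\min\{d\tau^2/\epsilon^2,(d\tau^3/\epsilon^2)^{1/2}\}$ | $n(\epsilon^2/d)^{1/3}$ | Theorem 5 |
| **Degree $r$, model certified** | Equation (4) | $n(\epsilon^2/d)^{1/(2r+2)}$ | Theorem 4 |

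### 1.1 Related Work

**Certified Unlearning.** Sekhari et al. (2021) obtained capacity $n/d^{1/4}$ with a Newton step. Suriyakumar & Wilson (2022) matched it with the infinitesimal jackknife, which is additive for smooth objectives. Both assume a Lipschitz Hessian. Huang & Canonne (2023) gave tight bounds for unlearning through differential privacy. With no restriction on the update, Regehr et al. (2026) showed that the rate $1/n+\tau^2$ of retraining is optimal for $\epsilon\le1$. They also sharpened the analysis of the Newton step to the squared form used in Table 1. Kuang & Xia (2026) optimize the Gaussian noise for a fixed Newton update. Gunn (2026) goes beyond additivity in predicting the effect of deletions, without certification.

**Stored State.** Neel et al. (2021) distinguish certifying the output from certifying the internal state, and Chourasia & Shah (2023) study leakage from cached state. User-held information is the subject of Ghazi et al. (2023). Our requirement on the remaining vectors resembles joint differential privacy (Kearns et al., 2014).

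**Techniques.** That bagging smooths and stabilizes an estimator is well known (Efron, 2014; Soloff et al., 2024), and ensembles were used for unlearning by Bourtoule et al. (2021). Posterior covariances serve as influence functions in Giordano & Broderick (2023). Our lower bounds build on fingerprinting (Bun et al., 2014; Dwork et al., 2015), on the Beta priors of Steinke & Ullman (2017), and on the usual padding and replication of samples. Ordinary fingerprinting does not suffice here, because a sum can be unlearned exactly by subtraction.

## 2 Problem Formulation

**Learning.** The dataset is $S=(z_1,\dots,z_n)\sim\mathcal D^n$. The population risk $F(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z)$ has minimizer $w^*\in\mathbb R^d$.

**Assumption 1.** $\ell(w;z)=g(w;z)+\frac\lambda2\|w\|^2$, where $g(\cdot;z)$ is convex and $L$-Lipschitz, and $\ell(\cdot;z)$ is $M$-smooth.

**Assumption 2** (used only where stated). $\nabla^2\ell(\cdot;z)$ is $H$-Lipschitz in operator norm.

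We rescale so that $L=\lambda=1$. Risk is then measured in units of $L^2/\lambda$, while $M$ and $H$ stand for $M/\lambda$ and $HL/\lambda^2$. We take $M\ge2$ and $H\ge1$. We have
$$\tfrac12\|w-w^*\|^2\le F(w)-F(w^*)\le\tfrac M2\|w-w^*\|^2.\tag{1}$$

**Unlearning.** A request is a set $U\subseteq[n]$ with $|U|\le m$, where $2\le m\le n/2$. Put $\tau=m/n$.

**Definition 1 (Additive schemes).** Given $S$, a scheme of *degree* $r\ge1$ draws vectors $a_V\in\mathbb R^d$, for $V\subseteq[n]$ with $|V|\le r$, from an arbitrary joint law. On request $U$ it releases
$$\tilde w^{-U}=\sum_{V\subseteq U,\ |V|\le r}a_V+\xi,\tag{2}$$
where $\xi$ is any noise with mean zero given $S$ and the stored vectors. A scheme of degree one is *additive*. It releases $w+\sum_{i\in U}a_i+\xi$, where $w=a_\emptyset$.

Two laws are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and vice versa. *Retraining* means running the scheme on $S\setminus U$ with the empty request, keeping the hyperparameters chosen for $(n,m)$.

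**Definition 2 (Certification).** A scheme is *model-certified* if, for all $S$ and $U$, the law of $\tilde w^{-U}$ is $(\epsilon,\delta)$-close to that of the retrained model. An additive scheme is *state-certified* if the joint law of $(\tilde w^{-U},(a_i)_{i\notin U})$ is $(\epsilon,\delta)$-close to that of the retrained model and its vectors.

Our lower bounds use only the fact that retraining does not see the values of the deleted samples. They also apply if retraining knows the deleted positions, as in Qiao et al. (2025).

The *risk* of a scheme is
$$\sup_{\mathcal D}\ \mathbb E_S\max_{|U|\le m}\mathbb E\big[F(\tilde w^{-U})-F(w^*)\,\big|\,S\big].$$
Let $\mathcal R_r$ be the best risk of a model-certified scheme of degree $r$, for the worst loss satisfying Assumption 1. Define $\mathcal R_1^H$ likewise with Assumption 2 added, and $\mathcal R^{\rm st}$ for state-certified schemes under Assumption 1.

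Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. Constants $c,C>0$, and those implied by $\asymp$, depend only on $r$ and $M$. We write
$$q=r+1,\qquad \mu=\epsilon/\sqrt{2\ln(1.25/\delta)}\le 1.$$
Two Gaussians with equal covariance and Mahalanobis distance at most $\mu$ are $(\epsilon,\delta)$-close (Dwork & Roth, 2014, Theorem A.1).

## 3 Main Intuition and Solution Justification

We first explain informally where the exponents come from.

**Certifying the model.** For disjoint requests $U_1$ and $U_2$, additivity gives, before noise,
$$w=w^{-U_1}+w^{-U_2}-w^{-(U_1\cup U_2)}.$$
Each model on the right has forgotten $U_1$ or $U_2$. The original model therefore cannot contain a feature that takes both sets to compute.

Suppose the minimizer contains a bilinear function $T$ of the means of two groups of data. Let each group have $h\approx n/m$ distinct points, each repeated about $m$ times. An accurate model has correlation about $h^{-2}$ with a typical joint fingerprint $T(x_i,x_j')$. A model that has forgotten either point has correlation $O(\epsilon/\sqrt d)$. Hence $h^2\gtrsim\sqrt d/\epsilon$, which gives the exponent $1/4$.

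**Certifying the vectors.** The vectors stored for $x'_j$ must remove the fingerprint $T(x_i,x_j')$, so they carry information about $x_i$. An adversary who sees them for all $h$ values of $j$ gains a factor $\sqrt h$ by averaging. Hence $h^{3/2}\gtrsim\sqrt d/\epsilon$, which gives the exponent $1/3$. The difficulty is to show that correlated noise cannot defeat this averaging. We do so by applying the certificate a second time.

**Matching the bounds.** Without a Lipschitz Hessian, the empirical minimizer can be far from additive, so we change the learner. If we average models trained on small random bags, two deletions interact only through the few bags that contain both.

## 4 Theoretical Analysis and Algorithm Design

We first bound the approximation error of two smoothed learners. We then state the optimal rates and describe the algorithm.

### 4.1 Approximation Error Analysis

For $A\subseteq[n]$ and real $K\in[1,n]$, let
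$$\hat w_K(A)=\arg\min_w\Big\{\tfrac12\|w\|^2+\tfrac1K\textstyle\sum_{i\in A}g(w;z_i)\Big\}.$$
Vectors $(a_V)$ *approximate* a deterministic learner $f$ *within* $\Delta$ if $a_\emptyset=f([n])$ and
$$\Big\|f([n]\setminus U)-\sum_{V\subseteq U,\,|V|\le r}a_V\Big\|\le\Delta\quad\text{whenever }|U|\le m.\tag{3}$$

The *bagged learner* is $f(A)=\mathbb E_{\mathcal B}\,\hat w_K(\mathcal B\cap A)$. Here the bag $\mathcal B$ contains each index independently with probability $p=K/n$.

**Lemma 1.** The vectors $a_V=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}f([n]\setminus V')$ approximate the bagged learner within $K^r\tau^{r+1}$.

The *Gibbs learner* returns the mean of the density proportional to $\exp\big(-\frac\beta2\|w\|^2-\frac\beta n\sum_{i\in A}g(w;z_i)\big)$.

**Lemma 2.** There are vectors that approximate the Gibbs learner within $C\beta^{r/2}\tau^{r+1}$. For $r=1$ they are $a_i=\frac\beta n\operatorname{Cov}(w,g(w;z_i))$.

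To certify the vectors, we also need to know how much they depend on the deleted data.

**Lemma 3.** For the bagged learner with $p\le1/2$, put $\bar a_i(A)=f(A\setminus\{i\})-f(A)$. If $|U|\le m$, then
$$\sum_{i\notin U}\|\bar a_i([n]\setminus U)-\bar a_i([n])\|^2\le 2K\tau^2/n.$$

See proofs in Appendices B.1–B.3. Bounding the terms of Lemma 3 separately would lose a factor $K$ and give a suboptimal rate.

### 4.2 Generalization Properties Analysis

The lower bounds below assume
$$d\ge C,\qquad m\ge C\ln n,\qquad \delta\le c\,\tau^{2r+2}.\tag{$\star$}$$
The upper bounds do not need $(\star)$.

**Theorem 4 (Optimal Rate for the Model).** Let
$$\Phi_r(\epsilon)=\min\Big\{1,\ \frac{d\tau^2}{\epsilon^{2/(r+1)}},\ \Big(\frac{d\tau^{2r+2}}{\epsilon^2}\Big)^{1/(2r+1)}\Big\}.\tag{4}$$
Then
$$c\,\big(1/n+\Phi_r(\epsilon)\big)\le\mathcal R_r\le C\,\big(1/n+\Phi_r(\mu)\big).$$
The same bounds hold for $\mathcal R^H_1$ with $\Phi_r$ replaced by
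$$\Phi_1^H(\epsilon)=\tau^2+\min\{\Phi_1(\epsilon),\ H^2d\tau^4/\epsilon^2\}.$$

**Theorem 5 (Optimal Rate for the Stored Vectors).** Let
$$\Phi^{\rm st}(\epsilon)=\min\Big\{1,\ \frac{d\tau^2}{\epsilon^2},\ \Big(\frac{d\tau^3}{\epsilon^2}\Big)^{1/2}\Big\}.$$
Then, with $r=1$ in $(\star)$,
$$c\,\big(1/n+\Phi^{\rm st}(\epsilon)\big)\le\mathcal R^{\rm st}\le C\,\big(1/n+\Phi^{\rm st}(\mu)\big).$$

See Appendix B.4 for the upper bounds and Appendices B.6–B.8 for the lower bounds.

For constant $\epsilon$, the rates $\Phi_r$ and $\Phi^{\rm st}$ change form at $m=n/d$. Below this point, and up to logarithms, no update of fixed degree beats private training with no update at all. Above it, the private rate $\tau(d\tau)$ improves to $\tau(d\tau)^{1/2}$ for state certification and to $\tau(d\tau)^{1/3}$ for model certification.

The *deletion capacity* at risk $\gamma$ is the largest $m$ whose optimal risk is at most $\gamma$. Solving the two theorems for $m$ gives the following.

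**Corollary 6 (Deletion Capacity).** Let $d\ge C$, $C/n\le\gamma\le c$ and $\delta\le cn^{-2r-2}$. Up to constants, powers of $\ln(1/\delta)$ and an additive $O(\ln n)$, the capacities are
$$n\,\epsilon^{\frac1{r+1}}\max\Big\{\sqrt{\gamma/d},\ (\gamma^{2r+1}/d)^{\frac1{2r+2}}\Big\}\quad\text{and}\quad n\max\Big\{\epsilon\sqrt{\gamma/d},\ (\epsilon^2\gamma^2/d)^{\frac13}\Big\}$$
for model certification of degree $r$ and for state certification, respectively.

### 4.3 Efficient Unlearning Algorithm Design

Algorithm 1 attains the last term in each of $\Phi_1$ and $\Phi^{\rm st}$. All its noise is drawn before the first request.

> **Algorithm 1: Bagged Additive Unlearning** (on the samples indexed by $A$, initially $[n]$)
>
> **Stage I: Learning.** Compute the bagged model $f(A)$.
>
> **Stage II: Pre-computing.** With independent noise, store $w=f(A)+\mathcal N(0,\sigma_0^2I)$ and $a_i=\bar a_i(A)+\mathcal N(0,\sigma_1^2I)$ for $i\in A$.
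>
> **Stage III: Unlearning.** To delete sample $i$, set $w\leftarrow w+a_i$ and erase $a_i$.

For model certification we take $\sigma_0=K\tau^2/\mu$ and $\sigma_1=0$. For state certification we take
$$\sigma_1^2=\frac{4K\tau^2}{n\mu^2},\qquad\sigma_0^2=(m+n-|A|)\,\sigma_1^2.\tag{5}$$

**Proposition 7.** With finitely many bags, the model-certified version of Algorithm 1 needs $O(n^2\ln n\ln(n/\delta))$ gradient evaluations in expectation. It is $(\epsilon,2\delta)$-certified and has risk at most $C(1/K+\tau^2+dK^2\tau^4/\mu^2)$.

See proof in Appendix B.5.

### 4.4 Comparison to Existing Approaches

**Infinitesimal Jackknife.** Theorem 4 shows that the jackknife is optimal among additive schemes whenever $H^2d\tau^4/\epsilon^2\le\Phi_1(\epsilon)$. Otherwise the Gibbs or the bagged learner is optimal. The jackknife's guarantee deteriorates as $H$ grows, whereas these two do not depend on $H$.

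**Hessian-Free Unlearning.** Proposition 7 matches the precomputation, storage and deletion costs of Qiao et al. (2025), up to logarithms. That paper states an error $O(m\rho^n)$ and a capacity of order $\rho^{-n}/\sqrt d$ for a constant $\rho<1$. Theorem 4 rules out the resulting risk bound, for every additive scheme, if $\rho$ is bounded away from $1$. Take $d=n^4$, $m=\lceil C\ln n\rceil$, $\epsilon=1$ and $\delta=n^{-5}$. The stated bound tends to zero, whereas $\mathcal R_1\ge c$. In their analysis, $\rho$ must bound the contraction factor of every step, and this factor tends to $1$ under their geometrically decaying step sizes.

## 5 Conclusion

We determined the statistical price of unlearning by vector addition. The deletion capacity is $n/d^{1/4}$ when the model alone must forget, and $n/d^{1/3}$ when the stored vectors must forget too. Both are attained without Hessians.

## A Discussions

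### A.1 Limitations and Future Works

1. The upper and lower bounds differ by a power of $\ln(1/\delta)$. We have not optimized the dependence on $M$ or $r$, and the full state-certified rate under Assumption 2 remains open.
2. A certificate covers one snapshot, for a request chosen independently of the scheme's randomness. It does not protect against an observer who sees the model both before and after a deletion.
3. The lower bounds concern updates of the form (2). They do not apply to nonlinear updates such as the Newton step. On our hard instance, keeping $\sum_iz_i$ and solving again is exact.
4. We bound the precomputation cost only for model-certified bagging. The Gibbs and state-certified schemes are analyzed with exact expectations.

## B Proofs

A $1$-strongly convex function $G$ satisfies $\|w-\arg\min G\|\le\|\nabla G(w)\|$. This gives $\|w^*\|\le1$ and
$$\|\hat w_K(A)-\hat w_K(A\setminus\{i\})\|\le1/K,\qquad\mathbb E_{S,\mathcal B}\|\hat w_K(\mathcal B)-w^*\|^2\le1/K.\tag{6}$$
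For the second bound, the gradient of the bag objective at $w^*$ is $w^*+\frac1K\sum_i\mathbf 1\{i\in\mathcal B\}\nabla g(w^*;z_i)$. It has mean zero and variance at most $np/K^2=1/K$.

### B.1 Detailed Proof of Lemma 1

Define $a_V$ by the same formula for all $V$. Möbius inversion gives $f([n]\setminus U)=\sum_{V\subseteq U}a_V$, so the error in (3) is the sum of the terms with $|V|\ge q$.

Group these terms by the set $Q$ of the $q$ largest elements of $V$. With $U'=\{i\in U:i<\min Q\}$, one group sums to
$$\sum_{V'\subseteq U'}a_{Q\cup V'}=\mathbb E_{\mathcal B}\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\,\hat w_K\big(\mathcal B\setminus(U'\cup Q')\big).$$
The inner sum vanishes unless $Q\subseteq\mathcal B$. In that case it consists of $2^r$ single-sample differences, each of norm at most $1/K$. The total error is at most $\binom mq2^rp^q/K\le K^r\tau^q$. ∎

### B.2 Detailed Proof of Lemma 2

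Give sample $i$ the weight $1-\omega_i$, and let $\bar w(\omega)$ be the Gibbs mean. Evaluate its degree-$r$ Taylor polynomial about $0$ at $\omega=\mathbf 1_U$. Collecting monomials by their sets of indices gives an expression $\sum_{V\subseteq U,|V|\le r}a_V$. Differentiation gives the stated formula for $r=1$.

Let $e$ be a unit vector and $Y(w)=\frac\beta n\sum_{i\in U}g(w;z_i)$, which is $\beta\tau$-Lipschitz. The measures with weights $1-t\mathbf 1_U$ are exponential tilts by $tY$. Hence $\frac{d^q}{dt^q}\langle e,\bar w(t\mathbf 1_U)\rangle$ is the joint cumulant of $\langle e,w\rangle$ and $q$ copies of $Y$.

For $t\in[0,1]$ the measure is $\beta$-strongly log-concave. Under such a measure, a $\Lambda$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-\beta x^2/(2\Lambda^2)}$ (Ledoux, 2001). Its centered $L^{q+1}$ norm is therefore at most $C\Lambda/\sqrt\beta$.

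The cumulant is a fixed linear combination of products of centered moments. By Hölder's inequality, its absolute value is at most $C\beta^{-1/2}(\sqrt\beta\,\tau)^q=C\beta^{r/2}\tau^q$. Taylor's theorem finishes the proof. ∎

### B.3 Detailed Proof of Lemma 3

Fix $j\in A$ and let
$$\Gamma=\hat w_K\big((\mathcal B\cap A)\setminus\{j\}\big)-\hat w_K\big((\mathcal B\cap A)\cup\{j\}\big).$$
Then $\|\Gamma\|\le1/K$ and $\bar a_j(A)=p\,\mathbb E\Gamma$. The variables $\chi_i=(\mathbf 1\{i\in\mathcal B\}-p)/\sqrt{p(1-p)}$ are orthonormal. For $i\in A\setminus\{j\}$,
$$\begin{aligned}\bar a_i(A\setminus\{j\})-\bar a_i(A)&=\bar a_j(A\setminus\{i\})-\bar a_j(A)\\&=p\big(\mathbb E[\Gamma\mid i\notin\mathcal B]-\mathbb E\Gamma\big)=-p\sqrt{\tfrac p{1-p}}\ \mathbb E[\Gamma\chi_i].\end{aligned}$$
By Bessel's inequality, the squared norms sum over $i$ to at most $2p^3/K^2=2K/n^3$. Delete the elements of $U$ one at a time. The triangle inequality gives the bound $2m^2K/n^3=2K\tau^2/n$. ∎

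### B.4 Detailed Proof of the Upper Bounds in Theorems 4 and 5

Releasing $0$ has risk at most $M/2$, which covers the term $1$ in each rate.

Suppose that (3) holds, and add $\mathcal N(0,\Delta^2\mu^{-2}I)$ to $a_\emptyset$. The scheme is then model-certified. By (1), its risk is at most
$$C\Big(\mathbb E\max_U\|f([n]\setminus U)-w^*\|^2+d\Delta^2/\mu^2\Big).\tag{7}$$
Each claimed rate is at least $\tau^2$, so terms of that order can be absorbed. Put $t=\tau\mu^{-1/q}$. Then
$$\Phi_r(\mu)=\min\{1,\ dt^2,\ t(dt)^{1/(2r+1)}\}.$$

**(1) Gibbs learner.** Let $G$ be the objective that defines $\hat w_n(A)$. Integration by parts under the Gibbs measure gives $\mathbb E\langle\nabla G(w),w-\hat w_n(A)\rangle=d/\beta$. Strong convexity and Jensen's inequality then give $\|f(A)-\hat w_n(A)\|^2\le d/\beta$.

By (6) with $K=n$ and Lemma 2, the bound (7) is at most $C(1/n+\tau^2+d/\beta+d\beta^rt^{2q})$. Taking $\beta=t^{-2}$ gives the term $dt^2$.

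**(2) Bagged learner.** By (6), $\|f([n]\setminus U)-f([n])\|\le\mathbb E|\mathcal B\cap U|/K\le\tau$. By (6) and Lemma 1, the bound (7) is at most $C(1/K+\tau^2+dK^{2r}t^{2q})$.

When the third term of $\Phi_r(\mu)$ is the smallest, let $1/K$ equal that term. In this case $dt\ge1$, so $1\le K\le1/t\le n$. Also $dK^{2r}t^{2q}=1/K$, as required.

**(3) Jackknife.** For completeness we repeat the known argument under Assumption 2. Let $f=\hat w_n$ and $\hat w=f([n])$. Let $G$ be the full objective, and put $a_i=\frac1n\nabla^2G(\hat w)^{-1}\nabla g(\hat w;z_i)$. The sum $a=\sum_{i\in U}a_i$ has norm at most $\tau$. The gradient of the retained objective at $\hat w+a$ is
$$\big[\nabla G(\hat w+a)-\nabla^2G(\hat w)a\big]-\tfrac1n\sum_{i\in U}\big[\nabla g(\hat w+a;z_i)-\nabla g(\hat w;z_i)\big].$$
Its norm is at most $(H/2+M)\tau^2$, so this is a valid $\Delta$. Then (7) is at most $C(1/n+\tau^2+H^2d\tau^4/\mu^2)$.

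**(4) State certification.** The learner $\hat w_n$ with all $a_i=0$ satisfies (3) with $\Delta=\tau$. The resulting scheme is state-certified and gives the term $d\tau^2/\mu^2$.

When the third term of $\Phi^{\rm st}(\mu)$ is the smallest, take $K=(d\tau^3/\mu^2)^{-1/2}$. Then $1\le K\le1/\tau$, so $p\le1/m\le1/2$. Run Algorithm 1 with (5).

After $U$ is deleted, the model has covariance $(m+|U|)\sigma_1^2I$ and is independent of the remaining vectors. The retrained state has the same covariance. By Lemmas 1 and 3, the squared Mahalanobis distance between the two states is at most
$$\frac{K^2\tau^4}{m\sigma_1^2}+\frac{2K\tau^2}{n\sigma_1^2}=\mu^2\Big(\frac{K\tau}4+\frac12\Big)\le\mu^2.$$
The scheme is thus state-certified. Its risk is at most $C(1/K+\tau^2+dm\sigma_1^2)$, and $dm\sigma_1^2=4dK\tau^3/\mu^2=4/K$. ∎

### B.5 Detailed Proof of Proposition 7

Average over $J=\lceil3p^{-2}\ln(n^6/\delta)\rceil$ independent bags. Compute each minimizer to accuracy $1/n$ by gradient descent from $0$. The first bound in (6) becomes $3/K$, and the second changes by a constant factor.

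By Chernoff's bound, except with probability $\delta/n^4$, every index lies in at most $2Jp$ bags and every pair lies in at most $2Jp^2$ bags. On this event the proof of Lemma 1 gives $\Delta=6K\tau^2$, and $\|\sum_{i\in U}a_i\|\le6\tau$. The latter norm is always at most $3n$, so the exceptional event adds $O(1/n^2)$ to the risk. Taking $\sigma_0=\Delta/\mu$ gives the stated risk.

Restricting the bags to $[n]\setminus U$ gives bags with the law used in retraining. This coupling proves the certificate.

A bag of size $b$ requires $b+1$ minimizations. Each takes $O((1+b/K)\ln n)$ steps of $b$ gradients. The expected total is $O(JK^2\ln n)=O(n^2\ln n\ln(n/\delta))$. ∎

### B.6 The Hard Instance

Both lower bounds use the following lemmata and construction.

**Lemma 8.** If $P$ and $P'$ are $(\epsilon,\delta)$-close to a common law, then every real function $\phi$ satisfies
$$|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le7\epsilon\,\mathbb E_{P'}|\phi|+\sqrt{8\delta\,(\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2)}.$$

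*Proof.* The two laws are $(2\epsilon,4\delta)$-close. Identify them with their densities, and let $\tilde P$ be $P$ clipped to $[e^{-2\epsilon}P',e^{2\epsilon}P']$. Then $|\tilde P-P'|\le7\epsilon P'$. Also $\int|P-\tilde P|\le8\delta$ and $|P-\tilde P|\le P+P'$. Apply Cauchy–Schwarz to $\int|\phi|\,|P-\tilde P|$. ∎

We apply Lemma 8 to two datasets that differ only on the deleted positions, conditioning on everything except the scheme's randomness. By concavity, the inequality remains valid after averaging.

**Lemma 9.** For every $s\ge1$ there are a $q$-linear map $T:(\mathbb R^s)^q\to\mathbb R^s$ and a smooth convex function $\Psi(v^0,\dots,v^q)$ on $(\mathbb R^s)^{q+1}$ such that:

1. $\|T(v^1,\dots,v^q)\|\le\prod_l\|v^l\|$, and the Frobenius norm satisfies $\|T\|_F^2\ge cs^q$.
2. The first three derivatives of $\Psi$ have operator norm at most $1$.
3. $-\nabla_{v^0}\Psi(0,v^1,\dots,v^q)=\zeta(v)\,T(v^1,\dots,v^q)$, where $\zeta\ge0$ everywhere and $\zeta(v)\ge c$ if all $\|v^l\|\le18$.

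*Proof.* Part 1 is the Kahane–Salem–Zygmund construction. Take a $(q+1)$-linear form on $\mathbb R^s$ with independent random signs as coefficients. At fixed unit vectors, its absolute value exceeds $x$ with probability at most $2e^{-x^2/2}$. Its norm is at most twice its maximum over a $\frac1{2q+2}$-net of the sphere, which can be chosen with at most $(4q+5)^s$ points. By a union bound, some choice of signs has norm at most $C\sqrt s$. Divide by $C\sqrt s$ and write the result as $\langle v^0,T(v^1,\dots,v^q)\rangle$.

Let $\chi\ge0$ be a smooth compactly supported function equal to $1$ on $[0,324q]$. Put
$$\Psi(v)=c'\sqrt{1+\|v\|^2}-c''\chi(\|v\|^2)\,\langle v^0,T(v^1,\dots,v^q)\rangle.$$
The first three derivatives of both terms are bounded independently of $s$. The first term has Hessian at least $c'(1+\|v\|^2)^{-3/2}I$, and the second is supported in a ball of constant radius. Choosing $c'$ small and then $c''$ small gives convexity and part 2. Part 3 holds with $\zeta(v)=c''\chi(\|v\|^2)$. ∎

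**The loss.** Fix $\kappa\in(0,1]$ and positive integers $s,k,h$ with
$$(q+1)sk\le d,\qquad kh\tau\le2.\tag{8}$$
Put $p_0=\tau/(2q)$ and $R=hp_0/2$. Divide the first $(q+1)sk$ coordinates into $k$ *blocks* $w^b=(w^{b,0},\dots,w^{b,q})$, each made of $q+1$ *cells* of dimension $s$. For $\|z\|\le1$, let
$$g(w;z)=-\tfrac12\langle z,w\rangle+\kappa R^2\sum_{b=1}^k\Psi(w^b/R).$$
This function is convex, and its gradient has norm at most $\frac12+\kappa R\sqrt k\le1$. The loss $\ell$ is $2$-smooth, and its Hessian is $(\kappa/R)$-Lipschitz.

**The distribution.** We let $\mathcal D$ give mass $p_0$ to each of at most $1/p_0$ random *atoms*, and the remaining mass to $0$. An atom has a group $l\in[q]$ and a block $b$. It vanishes outside cell $(b,l)$, where it equals a vector $x\in\{\pm s^{-1/2}\}^s$.

Each such cell has an independent hidden vector $\theta^{b,l}\in[-1,1]^s$. Its coordinates are independent with density proportional to $(1-\theta^2)^{\alpha/2-1}$, where $\alpha$ may depend on the group. Given the hidden vectors, atoms are independent, and the coordinates of $x$ are independent with $\mathbb Ex=\theta^{b,l}/\sqrt s$.

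The centered atom $y=x-\theta^{b,l}/\sqrt s$ has norm at most $2$ and conditional covariance at most $I/s$. For a cell with $N$ atoms, Beta–binomial conjugacy and $\mathbb E\theta^2=1/(\alpha+1)$ give
$$\mathbb E\Big[\sum y\ \Big|\ \text{atoms}\Big]=\frac\alpha{N+\alpha}\sum x,\qquad\mathbb E\Big\|\sum x\Big\|^2=\frac{N(N+\alpha)}{\alpha+1}.\tag{9}$$

**The minimizer.** Let $v^{b,l}=\frac1h\sum x$, summed over the atoms in cell $(b,l)$. Write $v^b=(v^{b,1},\dots,v^{b,q})$ and $O_b(w)=w^{b,0}/(\kappa R)$. The first-order condition in block $b$ is
$$w^{*b}/R+\kappa\nabla\Psi(w^{*b}/R)=(0,v^b).$$
Thus $O_b(w^*)=-\nabla_{v^0}\Psi(w^{*b}/R)$, and $w^{*b}/R$ is within $\kappa$ of $(0,v^b)$. Lemma 9 gives
$$\|O_b(w^*)\|\le1,\qquad\|O_b(w^*)-\zeta(v^b)T(v^b)\|\le\kappa.\tag{10}$$

**The sample.** To draw $S$, label each position independently with the index of an atom, or with $0$. The labels are independent of the values of the atoms. An atom has more than $m/q$ copies with probability at most $e^{-m/(6q)}$. By $(\star)$ and a union bound, with probability at least $1/2$ no atom does. **From now on we condition on this event.** All copies of any $q$ atoms then form a valid request.

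Suppose that a scheme has
$$\text{risk}\ \le\ \tfrac14\eta^2k\kappa^2R^2\tag{11}$$
for a constant $\eta\le1$. By (1) and (10), every valid request $U$ determined by the labels satisfies
$$\mathbb E\sum_b\|O_b(\tilde w^{-U})-O_b(w^*)\|^2\le\eta^2k,\qquad\mathbb E\sum_b\|O_b(\tilde w^{-U})\|^2\le4k.\tag{12}$$

**Lemma 10.** Let each $u^{b,l}$ be a nonnegative random multiple of $v^{b,l}$, with
$$\mathbb E\|u^{b,l}\|^2\le4,\qquad\mathbb E\big[\langle u^{b,l},v^{b,l}\rangle\mathbf 1\{\|v^{b,l}\|\le18\}\big]\ge\tfrac14.$$
Suppose the pairs $(u^{b,l},v^{b,l})$ are independent across $l$, and each has a law invariant under signed permutations of coordinates. There are constants $\kappa_0,\eta,c_1>0$ such that $\kappa\le\kappa_0$ and (11) imply
$$\sum_b\mathbb E\langle O_b(\tilde w^{-\emptyset}),T(u^b)\rangle\ge c_1k.$$

*Proof.* By invariance, $\mathbb E[u^{b,l}(v^{b,l})^\top\mathbf 1\{\|v^{b,l}\|\le18\}]$ is a multiple of $I$. The multiple is at least $1/(4s)$. Since $\langle T(v^b),T(u^b)\rangle\ge0$, independence gives
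$$\mathbb E\big[\zeta(v^b)\langle T(v^b),T(u^b)\rangle\big]\ge c\,\|T\|_F^2(4s)^{-q}\ge3c_1$$
for some constant $c_1\in(0,1]$. Also $\mathbb E\|T(u^b)\|^2\le4^q$. By (10), (12) and Cauchy–Schwarz, the sum in the lemma is at least $k(3c_1-2^q\kappa-2^q\eta)$. Take $\kappa_0=\eta=2^{-q}c_1$. ∎

### B.7 Detailed Proof of the Lower Bound in Theorem 4

**(0) The terms $1/n$ and $\tau^2$.** These hold for all certified algorithms (cf. Regehr et al., 2026). Take $g(w;z)=-zw_1$ with $|z|\le1$. The term $1/n$ is the classical bound for estimating a mean.

For $\tau^2$, let $\mathcal D_\pm$ put mass $\tau/2$ on $\pm1$ and the rest on $0$. Couple the two samples so that they have the same set $U$ of nonzero positions. With probability at least $1/2$ we have $|U|\le m$, and the two unlearned models are then $(2\epsilon,4\delta)$-close. In one of the two problems, the first coordinate thus has the wrong sign with constant probability. This costs $c\tau^2$.

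**(1) Joint fingerprints.** Use Appendix B.6 with $\alpha=2$ and $\kappa\le\kappa_0$. Give each group $kh$ atoms, and let each atom choose its block uniformly and independently. There are $qkh\le1/p_0$ atoms by (8). The number $N_{b,l}$ of atoms in a cell satisfies $\mathbb EN_{b,l}=h$ and $\mathbb EN_{b,l}^2\le2h^2$.

Let $u^{b,l}=\frac2{N_{b,l}+2}\sum x$, which has norm at most $2$. By (9), $\mathbb E[\langle u^{b,l},v^{b,l}\rangle\mid N_{b,l}]=2N_{b,l}/(3h)$. Moreover, $\|v^{b,l}\|\le4$ when $N_{b,l}\le4h$, and
$$\mathbb E[N_{b,l}\mathbf 1\{N_{b,l}\le4h\}]\ge h-\mathbb EN_{b,l}^2/(4h)\ge h/2.$$
Hence Lemma 10 applies.

A tuple $I=(i_1,\dots,i_q)\in[kh]^q$ selects one atom from each group. If these atoms lie in a common block $b$ and have centered vectors $y_1,\dots,y_q$, put
$$\phi_I(w)=\langle O_b(w),T(y_1,\dots,y_q)\rangle.$$
Otherwise put $\phi_I=0$.

Assume (11). Given the atoms, the hidden vectors are independent of each other and of the scheme's output. Multilinearity, (9) and Lemma 10 give
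$$\sum_I\mathbb E\,\phi_I(\tilde w^{-\emptyset})=\sum_b\mathbb E\langle O_b(\tilde w^{-\emptyset}),T(u^b)\rangle\ge c_1k.\tag{13}$$

**(2) Inclusion–exclusion.** For $Q\subseteq[q]$, let $U(I,Q)$ consist of the copies of the selected atoms from the groups in $Q$. A set $V$ with $|V|\le r$ misses at least one of the $q$ selected atoms. Every $a_V$ therefore cancels in the alternating sum over $Q$. Since the noise has mean zero,
$$\sum_{Q\subseteq[q]}(-1)^{|Q|}\,\mathbb E\,\phi_I\big(\tilde w^{-U(I,Q)}\big)=0.\tag{14}$$

**(3) The terms with $Q\ne\emptyset$.** Keep the labels and hidden vectors. Redraw the selected atoms from the groups in $Q$, including their blocks. Let $w'$ be the model released on the resulting dataset for the request $U(I,Q)$. It satisfies the second bound in (12), and depends on $I$ only through $(i_l)_{l\in Q}$. The function $\phi_I$ is still defined by the original atoms.

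Condition on $w'$, the hidden vectors and the atoms that were not redrawn. The original selected atoms from the groups in $Q$ still have their prior conditional law. Hence $\mathbb E\phi_I(w')=0$. They all lie in block $b$ with probability $k^{-|Q|}$. Using the covariance bound $I/s$ for one of them, we get
$$\mathbb E|\phi_I(w')|\le\frac{2^r}{k^{|Q|}\sqrt s}\ \mathbb E\sum_b\|O_b(w')\|\prod_{l\notin Q}\mathbf 1\{\text{atom }i_l\text{ of group }l\text{ is in block }b\}.$$
Summing over $(i_l)_{l\notin Q}$ replaces the product by $\prod_{l\notin Q}N_{b,l}$. By Cauchy–Schwarz, the resulting expectation is at most $\sqrt{4k}\,\sqrt{k(2h^2)^{q-|Q|}}$. There are $(kh)^{|Q|}$ choices of $(i_l)_{l\in Q}$, so
$$\sum_I\mathbb E|\phi_I(w')|\le Ckh^q/\sqrt s.$$

By (12), both second moments in Lemma 8 are at most $Ck$. There are $(kh)^q\le(2/\tau)^q$ tuples. Lemma 8 now gives
$$\sum_I\big|\mathbb E\,\phi_I\big(\tilde w^{-U(I,Q)}\big)\big|\le Ck\big(\epsilon h^q/\sqrt s+\tau^{-q}\sqrt\delta\big).$$
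Under $(\star)$, this contradicts (13) and (14) once $\epsilon h^q/\sqrt s$ is small. So there is a constant $c_2\in(0,1]$ for which
$$\text{(8) and }\epsilon h^q\le c_2\sqrt s\quad\Longrightarrow\quad\text{risk}\ge c\,k\kappa^2R^2.\tag{15}$$

**(4) Choice of parameters.** Take $\kappa=\kappa_0$, or $\kappa=\min\{\kappa_0,HR\}$ under Assumption 2. Put
$$t=\tau\epsilon^{-1/q},\qquad\nu=\max\{1,(dt)^{1/(2r+1)}\}.$$
Then $d/\nu^{2q}=\min\{d,1/(\nu t)\}$. Let $c_3\le1$ be a small constant.

*Case 1 ($\nu t\le c_3$).* Choose
$$h=\lfloor\nu\epsilon^{-1/q}\rfloor,\qquad s=\lceil\nu^{2q}/c_2^2\rceil,\qquad k=\lfloor d/((q+1)s)\rfloor.$$
Then $\epsilon h^q\le c_2\sqrt s$. Since $d$ is large and $c_3$ is small, $k\ge1$ and $k\asymp d/\nu^{2q}$. Also $kh\tau\le1$, so (8) holds. Since $R\asymp\nu t$,
$$kR^2\asymp dt^2\nu^{-2r}\ge\Phi_r(\epsilon).$$
For $r=1$ we also have $kR^4\asymp dt^4=d\tau^4/\epsilon^2$. Now (15) gives both claimed bounds.

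*Case 2 ($\nu t>c_3$).* Here $dt^{2q}\ge c_3^{2q}$. Choose $k=1$, $s=\lfloor d/(q+1)\rfloor$ and $h=\lceil c_4/\tau\rceil$ with $c_4\le1$, so that (8) holds. If $h=1$, then $\epsilon h^q\le c_2\sqrt s$ because $d$ is large. Otherwise
$$\epsilon h^q\le(2c_4/t)^q\le(2c_4/c_3)^q\sqrt d,$$
which suffices for small $c_4$. Both $R$ and $\kappa$ are bounded below by constants, so the risk is at least $c$. ∎

### B.8 Detailed Proof of the Lower Bound in Theorem 5

The term $1/n$ was treated above. Use Appendix B.6 with $q=2$, $k=1$, $s=\lfloor d/3\rfloor$ and $\kappa=\kappa_0$, and drop the block index. Fix an integer $N$ with
$$h\le N\le h^2,\qquad(h+N)p_0\le1.\tag{16}$$
Group 1 has $h$ atoms, with centered vectors $y_i$ and parameter $\alpha=2$. Group 2 has $N$ atoms, with centered vectors $y_j'$ and parameter $\alpha=N^2/h^2\in[1,N]$. Below, $\alpha$ denotes the latter value. Assume that a state-certified scheme satisfies (11).

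Let $U_j$ be the set of copies of atom $j$ in group 2, and define
$$W=O(a_\emptyset),\qquad A_j=O\Big(\sum_{i\in U_j}a_i\Big),\qquad W_j=W+A_j.$$
By (12) and Jensen's inequality, $W$ and $W_j$ have $L^2$ norm at most $2$. Hence $A_j$ has $L^2$ norm at most $4$. The release noise has conditional mean zero, so in expectations linear in $W$ or $W_j$ we may replace them by their released versions.

**(1) The correlation is large.** Take $u^1=\frac{2h}{h+2}v^1$ and $u^2=v^2$. For group 1, we have $\|v^1\|\le1$, $\|u^1\|\le2$ and $\mathbb E\langle u^1,v^1\rangle=2/3$. For group 2, (9) gives
$$\mathbb E\|v^2\|^2=\frac\alpha{\alpha+1}\cdot\frac{N+\alpha}N\in[\tfrac12,2].$$
In one coordinate, the sum of the $N$ signs is $N\theta$ plus a conditionally centered sum with fourth moment at most $7N^2$. Since $\mathbb E\theta^4=3/((\alpha+1)(\alpha+3))$, Jensen's inequality gives
$$\mathbb E\|v^2\|^4\le8\,(3N^4/\alpha^2+7N^2)/h^4\le80.$$
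Thus $\mathbb E[\|v^2\|^2\mathbf 1\{\|v^2\|\le18\}]\ge\frac12-\frac{80}{324}\ge\frac14$, and Lemma 10 applies. By (9),
$$\Sigma:=\mathbb E\Big\langle W,T\Big(\sum_iy_i,\sum_jy'_j\Big)\Big\rangle=\frac{\alpha h}{N+\alpha}\,\mathbb E\langle W,T(u^1,u^2)\rangle\ge\frac{c_1N}{2h}.\tag{17}$$

**(2) A tracing bound for the state.** Fix an atom with centered vector $y$, and delete its copies. Let $X\in\mathbb R^s$ be any function of the resulting state, the labels, the hidden vectors and the other atoms. Redrawing the atom produces a copy of $X$ that is independent of $y$ given the hidden vectors. Lemma 8 gives
$$|\mathbb E\langle X,y\rangle|\le\frac{7\epsilon}{\sqrt s}\,\mathbb E\|X\|+8\sqrt{\delta\,\mathbb E\|X\|^2}.\tag{18}$$
Write $\vartheta=\epsilon/\sqrt s+\sqrt\delta$. The right side is at most $C\vartheta$ whenever $\mathbb E\|X\|^2\le C$.

Define $Z_j\in\mathbb R^s$ by $\langle Z_j,e\rangle=\langle A_j,T(e,y_j')\rangle$ for all $e$, and let $Z=\sum_jZ_j$. Substituting $W=W_j-A_j$ and using (9) for group 1 gives
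$$\Sigma=\sum_j\mathbb E\langle W_j,T(u^1,y'_j)\rangle-\sum_i\mathbb E\langle Z,y_i\rangle.$$
Each term of the first sum is at most $C\vartheta$, by (18) applied to atom $j$ of group 2.

For the second sum, $Z$ uses only stored vectors of group 2, and these remain when an atom of group 1 is deleted. Its $L^2$ norm is at most $8N$. Applying (18) to each atom of group 1, we obtain
$$\Sigma\le CN\vartheta+Ch\big(\vartheta\,\mathbb E\|Z\|+N\sqrt\delta\big).\tag{19}$$

**(3) The stored vectors average out.** We claim that
$$\mathbb E\|Z\|\le35\sqrt N+CN\vartheta,\tag{20}$$
however the $A_j$ are correlated.

Let $\varphi(z)=z/\max\{\|z\|,\sqrt N\}$. This map is $N^{-1/2}$-Lipschitz and takes values in the unit ball. It also satisfies $\|z\|\le\sqrt N+\langle\varphi(z),z\rangle$. Since $A_j=W_j-W$,
$$\langle\varphi(Z),Z\rangle=\sum_j\langle W_j,T(\varphi(Z),y_j')\rangle-\Big\langle W,T\Big(\varphi(Z),\sum_jy'_j\Big)\Big\rangle.$$
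The last term has expected absolute value at most $2\sqrt N$, because $\mathbb E\|\sum_jy_j'\|^2\le N$.

In the $j$-th summand, replace $\varphi(Z)$ by $\varphi(Z-Z_j)$. Its expectation changes by at most
$$4\,\mathbb E[\|A_j\|\|W_j\|]/\sqrt N\le32/\sqrt N.$$
The vector $Z-Z_j$ uses neither atom $j$ nor its stored vectors. So (18) bounds $\mathbb E\langle W_j,T(\varphi(Z-Z_j),y_j')\rangle$ by $C\vartheta$. Summing over $j$ proves (20).

**(4) Choice of parameters.** Combine (17), (19) and (20), and multiply by $h/N$. Since $\sqrt N\le h$, we obtain
$$c_1\le C(\omega+\omega^2),\qquad\text{where }\ \omega=\frac{\epsilon h^2}{\sqrt{sN}}+h^2\sqrt\delta.\tag{21}$$
For a small constant $c_5\le1$, choose
$$h=\Big\lceil c_5\sqrt{\Phi^{\rm st}(\epsilon)}\big/\tau\Big\rceil,\qquad N=\min\{h^2,\lceil1/\tau\rceil\}.$$
Then $h\le N\le2/\tau$, so (8) and (16) hold. The term $h^2\sqrt\delta$ is small by $(\star)$.

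If $h=1$, the first term of $\omega$ is small because $d$ is large. Otherwise $h\le2c_5\sqrt{\Phi^{\rm st}(\epsilon)}/\tau$, and the definition of $\Phi^{\rm st}$ gives
$$h^2/\sqrt N\le\max\{h,\ h^2\sqrt\tau\}\le4c_5\sqrt d/\epsilon.$$
For small $c_5$, this contradicts (21). Hence (11) fails, and the risk is at least $cR^2\ge c'\,\Phi^{\rm st}(\epsilon)$. ∎
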